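\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}

\newcommand{\inp}{\mathit{inp}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\sync}{\mathit{sync}}
\newcommand{\strobe}{\mathit{strobe}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\mk}{\mathit{mk}}
\newcommand{\TSS}{\mathrm{TSS}}
\newcommand{\FSS}{\mathrm{FSS}}
\newcommand{\BSS}{\mathrm{BSS}}
\newcommand{\FES}{\mathrm{FES}}
\newcommand{\BYTE}{\mathrm{BYTE}}
\newcommand{\tpmin}{t_{p_{\min}}}
\newcommand{\tpmax}{t_{p_{\max}}}

\begin{document}

\title{A short correctness proof of a time-triggered hardware interface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Schmaltz's transmission theorem for a receiver that implements FlexRay bit-clock synchronization: every byte of a frame is recovered, between 79 and 82 cycles after its start sequence reaches the receiver. The assumptions are those on which the original proof relies. The sender is correct, the bus and the receiver are initially idle, and the clocks drift by at most one cycle in 80. Metastability resolves within a cycle, and the unsafe interval around a bus transition lasts at most one receiver period. The original proof combines interactive theorem proving, model checking and a twelve-case induction step. Ours is a pencil-and-paper proof that enumerates no receiver configurations. We show that the majority voter outputs an exact copy of the frame with slightly displaced bit boundaries. An induction with a single equation as its invariant then shows that each bit is strobed exactly once.
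\end{abstract}

\section{Introduction}

Two units that share a bus but not a clock cannot agree on the instant at which a bit begins. Their clocks drift apart, and a register that samples the bus during a transition may settle to either value. The FlexRay standard~\cite{FlexRay} deals with this by oversampling. Each bit stays on the bus for eight cycles. The receiver filters its samples by a majority vote and uses a counter to pick, or \emph{strobe}, one voted value in eight. A falling edge placed before each byte realigns the counter.

Schmaltz~\cite[Theorem~1]{Sch11} proved that a receiver of this kind recovers messages of any length, and determined the cycles at which each byte can become available. The obstacle is a feedback loop. The control automaton decides which edges reset the counter, and the counter decides when the automaton moves. His proof follows the joint configuration of counter and automaton from byte to byte. A model checker handles the crossing of the falling edge from eight entry configurations. The induction step then combines four completion times with three drift values, and excludes two of the combinations by a further drift argument.

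In this paper we prove the same theorem, with its cycle counts, without these cases. Before looking at the automaton, we determine the voted signal at \emph{every} cycle of interest. It carries bit $k$ of the frame from a cycle $E_k$ until a cycle $E_{k+1}$, with no uncertain values in between. The counter can therefore be reset only at the cycles $E_k$, and the whole invariant becomes:
\begin{center}
\emph{at cycle $E_k$, the automaton is waiting for bit $k$.}
\end{center}
The frame header, the start sequences and the data bits are all covered by one induction step.

The proof consists of three short propositions and one lemma, and uses no result of~\cite{Sch11}. It also allows clock periods to vary from cycle to cycle. Its assumptions are listed in Section~\ref{sec:assumptions}. Some of them, notably the drift bound over 80 cycles and the idle bus, are used in~\cite{Sch11} without appearing in the displayed theorem. We work from the published register-transfer description of the receiver, and our proof has not been machine-checked.

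Section~\ref{sec:overview} outlines the argument. Sections~\ref{sec:hardware} and~\ref{sec:async} describe the hardware and the timing model, and Section~\ref{sec:vote} analyzes the voter. The theorem is stated and proved in Section~\ref{sec:proof}. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Overview of the model and the proof}
\label{sec:overview}

The proof attaches three receiver cycles to each bit $k$ of the frame (Table~\ref{tab:notations}). At the \emph{mark} $M_k$ the bit first affects the receiver, at the \emph{boundary} $E_k$ it starts to leave the voter, and at $S_k$ it is strobed.

Over ten bits, the marks deviate from a regular spacing of eight cycles by at most one cycle. Metastability adds at most one more, so the boundaries deviate by at most two. The strobes come three cycles after a synchronizing boundary and then every eight cycles. As two is less than three and less than five, boundaries and strobes alternate until the next synchronization. Real time appears only in Propositions~\ref{prop:drift} and~\ref{prop:samples}.

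\begin{table}[ht]
\centering
\begin{tabular}{c|l}
$e_s(x)$, $e_r(x)$ & time of clock edge $x$ of the sender, of the receiver\\
$c$, $\xi$ & sender cycle at which the frame starts, and its mark\\
$f_k$, $\sigma_k$ & bit $k$ of the frame, and the state that waits for it\\
$\inp^t$, $v^t$ & sample and voted bit at receiver cycle $t$\\
$z^t$, $\cnt^t$ & automaton state and counter at receiver cycle $t$\\
$M_k$, $E_k$, $S_k$ & mark, boundary and strobe cycle of bit $k$
\end{tabular}
\caption{Notations}
\label{tab:notations}
\end{table}

\section{Synchronization mechanism and hardware implementation}
\label{sec:hardware}

\subsection{Frames and the sender}

A message of $l\ge1$ bytes is transmitted as the frame
\[
\langle \TSS,\FSS,\BSS,m[0],\dots,\BSS,m[l-1],\FES\rangle .
\]
We number its bits $f_0,f_1,\dots$ as follows. The transmission start bit $\TSS$ is $f_0=0$. The frame start bit $\FSS$ is $f_1$, whose value plays no role. For $0\le i<l$, the byte start sequence and the byte are
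\[
f_{10i+2}=\BSS[0]=1,\qquad f_{10i+3}=\BSS[1]=0,\qquad f_{10i+4+j}=m[i][j]\quad(0\le j\le7).
\]
The frame end sequence $\FES$ begins at index $K=10l+2$. We write $f_{-1}=1$ for the value of the idle bus. The sender loads $f_k$ into its output register at its clock edge $c+8k$, and disables that register at the next seven edges.

We call the indices $0$ and $10i+3$, for $0\le i<l$, \emph{synchronizing}. A synchronizing index $r$ has $f_{r-1}=1$ and $f_r=0$. Each $k$ with $0\le k<K$ is at most nine positions after the last synchronizing index $r\le k$.

\subsection{Receiver implementation}

The samples $\inp^t$ go through a two-stage synchronizer and a four-bit shift register to a majority voter. The receiver obeys the following equations~\cite[Sections~3.3 and~6.1]{Sch11}:
\begin{align}
v^t&=\mathrm{majority}(\inp^{t-6},\dots,\inp^{t-2}),\label{eq:vote}\\
\sync^t&\equiv v^t\ne v^{t-1}\ \wedge\ z^t\in\{\idle,\BSS[1]\},\label{eq:sync}\\
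\cnt^{t+1}&=\text{$0$ if $\sync^t$, and $(\cnt^t+1)\bmod 8$ otherwise},\label{eq:cnt}\\
\strobe^t&\equiv \cnt^t=2\ \wedge\ \neg\sync^t.\label{eq:strobe}
\end{align}
A strobe at cycle $t$ shifts $v^t$ into the eight-bit register $\BYTE$, where it appears at cycle $t+1$. We list the contents of $\BYTE$ with the newest bit first.

The state of the automaton names the bit that it expects next:
\[
\sigma_0=\idle,\quad \sigma_1=\FSS,\quad \sigma_{10i+2}=\BSS[0],\quad \sigma_{10i+3}=\BSS[1],\quad \sigma_{10i+4+j}=b[j],\quad \sigma_K=\FES[0].
\]
The byte count, which selects the successor of $b[7]$, is regarded as part of the state and omitted from the notation. The automaton moves only at strobes, and it stays in $\idle$ while $v=1$. A strobe that reads $f_k$ in state $\sigma_k$ takes it to $\sigma_{k+1}$.\footnote{This is the timing used in~\cite[Sections~7.2--7.5]{Sch11}. One may insert a state $\TSS$, entered at the first falling edge and left at the following strobe. This changes nothing below, because $v$ is constant between these two events.} Note that $\sigma_k$ is $\idle$ or $\BSS[1]$ exactly when $k$ is synchronizing.

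\section{Asynchronous communications}
\label{sec:async}

\subsection{Clocks and analog registers}

Every period of either clock lies between $\tau_{\min}=(1-\delta)\tau_{\mathit{ref}}$ and $\tau_{\max}=(1+\delta)\tau_{\mathit{ref}}$, where $0<\delta<1$. With $\pi=(1-\delta)/(2\delta)$ we have $\tau_{\max}/\tau_{\min}=1+1/\pi$. The formal model of~\cite{Sch11} is the special case $e_s(x)=x\tau_s$, $e_r(x)=x\tau_r$.

Registers behave as in~\cite[Section~4.4]{Sch11}. They have a setup time $t_s$, a hold time $t_h$ and propagation delays $\tpmin\le\tpmax$, all shorter than a cycle. After a clock edge at time $e$, the output keeps its old value up to time $e+\tpmin$. Suppose that the data and enable inputs are constant bits throughout $[e-t_s,e+t_h]$. Then a disabled register keeps its value for the whole cycle, and an enabled one shows the new value after time $e+\tpmax$, being undefined in between. If the inputs are not constant bits in that interval, the register may become metastable, and it ends the cycle with an arbitrary bit.

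The bus is the output of the sender's register. The receiver's input register is always enabled, and $\inp^t$ is the bit that it holds at the end of cycle $t$.

\subsection{Assumptions}
\label{sec:assumptions}

\begin{definition}
\textbf{Mark.} We write $\mk(t,x)$ if $t$ is the first receiver edge with $e_r(t)+t_h>e_s(x)+\tpmin$. For $0\le k\le K+1$, the cycle $M_k$ is given by $\mk(M_k,c+8k)$. We put $\xi=M_0$.
\end{definition}

The following assumptions hold in the rest of the paper.
\begin{itemize}
\item[(H1)] \emph{Drift.} $\pi\ge80$, that is, $\delta\le1/161$.
\item[(H2)] \emph{Register timing.} Every receiver period is at least $t_s+t_h+\tpmax-\tpmin$.
\item[(H3)] \emph{Sender.} The sender transmits the frame as in Section~\ref{sec:hardware} and respects the setup and hold times of its own register.
\item[(H4)] \emph{Start.} $z^\xi=\idle$ and $\inp^{\xi-6}=\dots=\inp^{\xi-1}=1$.
\end{itemize}
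The initial contents of the counter and of $\BYTE$ are arbitrary, as are the outcomes of all metastable states.

These assumptions correspond to those of~\cite{Sch11} as follows. The theorem displayed there asks only for $\pi\ge7$, but its induction step applies the drift bound over 80 cycles, which requires (H1). The weaker bound would not suffice: if $\tau_s/\tau_r=8/7$, the last bit of a byte is marked at least 82 cycles after $\BSS[0]$, too late for the conclusion. Assumption (H2) is what Proposition~3 of~\cite{Sch11} needs. It follows from the bound of one period that is imposed there on the sum of the four timing parameters, read in receiver periods. Assumptions (H3) and (H4) express the correct sender and the idle bus of Sections~3 and~7.1--7.2 of that paper. For the mark and the counter reset we follow its verbal definitions, since its displayed formulas, taken literally, let a mark fail to exist and let the counter reset at any time.

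\subsection{Marks and samples}

\begin{proposition}
\label{prop:drift}
\textbf{Bounded Drift.} If $1\le j\le10$ and $0\le k\le K+1-j$, then $|M_{k+j}-M_k-8j|\le1$.
\end{proposition}
\begin{proof}
Put $\alpha=8j\le\pi$, $n=M_{k+j}-M_k$ and $x_k=e_s(c+8k)+\tpmin-t_h$. By the definition of marks, $e_r(M_k-1)\le x_k<e_r(M_k)$, and likewise for $k+j$. The difference $x_{k+j}-x_k$ consists of $\alpha$ sender periods, so
\[
\alpha\tau_{\min}\le x_{k+j}-x_k<(n+1)\tau_{\max}
\qquad\text{and}\qquad
(n-1)\tau_{\min}<x_{k+j}-x_k\le\alpha\tau_{\max}.
\]
Hence $n+1>\alpha-\alpha/(\pi+1)>\alpha-1$ and $n-1<\alpha+\alpha/\pi\le\alpha+1$. Since $n$ and $\alpha$ are integers, $|n-\alpha|\le1$.
\end{proof}

\begin{proposition}
\label{prop:samples}
\textbf{Samples Between Marks.} If $0\le k\le K$ and $M_k<t<M_{k+1}$, then $\inp^t=f_k$.
\end{proposition}
\begin{proof}
By (H3), the bus equals $f_k$ at all times after $e_s(c+8k)+\tpmax$ and up to $e_s(c+8k+8)+\tpmin$. From $t<M_{k+1}$ we get $e_r(t)+t_h\le e_s(c+8k+8)+\tpmin$. From $t-1\ge M_k$ we get $e_r(t-1)+t_h>e_s(c+8k)+\tpmin$, and (H2) turns this into $e_r(t)-t_s>e_s(c+8k)+\tpmax$. So the bus equals $f_k$ throughout $[e_r(t)-t_s,e_r(t)+t_h]$.
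\end{proof}

Nothing is claimed about the samples at the marks. They may be wrong even between two equal bits.

\section{The voted signal}
\label{sec:vote}

The voter turns a wrong sample at a mark into, at worst, a delay of one cycle.

\begin{proposition}
\label{prop:vote}
\textbf{Exact Copy.} There are cycles $E_0<\dots<E_K$, with $E_k\in\{M_k+4,M_k+5\}$, such that
\[
v^t=1\quad\text{for }\xi\le t<E_0,\qquad\qquad v^t=f_k\quad\text{for }E_k\le t<E_{k+1},\ 0\le k<K.
\]
Moreover,
\begin{equation}
\label{eq:two}
|E_{k+j}-E_k-8j|\le2\qquad(0\le j\le10,\ 0\le k\le K-j).
\end{equation}
\end{proposition}
\begin{proof}
Put $M_{-1}=\xi-7$. For $-1\le k\le K$, the samples strictly between $M_k$ and $M_{k+1}$ equal $f_k$, and there are at least six of them. This is (H4) for $k=-1$, and Propositions~\ref{prop:drift} and~\ref{prop:samples} otherwise.

By~\eqref{eq:vote}, $v^t$ is the majority of the five samples centered at $t-4$. If the center lies strictly between $M_k$ and $M_{k+1}$, then so do at least three of the five, and $v^t=f_k$. If the center is $M_k$, with $0\le k\le K$, then two of the samples equal $f_{k-1}$ and two equal $f_k$, so $v^t\in\{f_{k-1},f_k\}$.

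It therefore suffices to take $E_k=M_k+4$ if $v^{M_k+4}=f_k$, and $E_k=M_k+5$ otherwise. Inequality~\eqref{eq:two} follows from Proposition~\ref{prop:drift}.
\end{proof}

\section{Correctness proof}
\label{sec:proof}

\subsection{Main statement}

\begin{theorem}
\label{thm:main}
\textbf{Transmission Correctness.} Assume (H1)--(H4). For every $i$ with $0\le i<l$, there are receiver cycles $\nu,\mu$ and a number $d\in\{0,1,2,3\}$ such that
\begin{gather*}
\mk(\nu,c+16+80i),\qquad \mk(\mu,c+24+80i),\qquad \mu-\nu\in\{6+d,7+d\}\cap\{7,8,9\},\\
z^{\nu+78+d}=b[7],\qquad \cnt^{\nu+78+d}=2,\qquad \BYTE^{\nu+79+d}=\langle m[i][7],\dots,m[i][0]\rangle .
\end{gather*}
\end{theorem}

The four values of $d$ are the four disjuncts of~\cite[Theorem~1]{Sch11}. They place the $\BSS[1]$-mark at $\nu+7$; at $\nu+7$ or $\nu+8$; at $\nu+8$ or $\nu+9$; and at $\nu+9$. The counter value $2$ is written $010$ there, and $m[i][j]$ is the bit that the sender outputs at cycle $c+16+80i+8(j+2)$.

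\subsection{One strobe per bit}

\begin{lemma}
\label{lem:strobe}
\textbf{One Strobe per Bit.} Let $0\le k<K$, let $r$ be the last synchronizing index with $r\le k$, and put
\[
S_k=E_r+3+8(k-r).
\]
Then $S_k$ is the only strobe in $[E_k,E_{k+1})$. It occurs in state $\sigma_k$ and reads $f_k$.
\end{lemma}
\begin{proof}
Since $k+1-r\le10$, inequality~\eqref{eq:two} puts $E_k$ within two cycles of $S_k-3$, and $E_{k+1}$ within two cycles of $S_k+5$. Thus
\begin{equation}
\label{eq:alternate}
S_k-8<E_k\le S_k<E_{k+1}\le S_k+8 .
\end{equation}

We prove $z^{E_k}=\sigma_k$ by induction on $k$, and obtain the lemma on the way. The automaton is idle at cycle $\xi$ and $v=1$ on $[\xi,E_0)$, so $z^{E_0}=\sigma_0$.

Suppose that $z^{E_h}=\sigma_h$ for all $h\le k$. By Proposition~\ref{prop:vote}, the only cycles of $[E_r,E_{k+1})$ at which $v$ can change are $E_r,\dots,E_k$. At $E_r$ it falls and the state is $\idle$ or $\BSS[1]$. At $E_{r+1},\dots,E_k$ the state is neither. So, by~\eqref{eq:sync}, $\sync$ is high at $E_r$ and nowhere else in this interval.

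By~\eqref{eq:cnt} and~\eqref{eq:strobe}, the strobes in $[E_r,E_{k+1})$ are then exactly the cycles congruent to $E_r+3$ modulo~$8$. By~\eqref{eq:alternate}, $S_k$ is the only one in $[E_k,E_{k+1})$. It finds the automaton still in state $\sigma_k$, and it reads $f_k$ by Proposition~\ref{prop:vote}. Hence $z^{E_{k+1}}=\sigma_{k+1}$.
\end{proof}

\subsection{Proof of the main statement}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=10i+3$, $\nu=M_{r-1}$ and $\mu=M_r$. These are the two required marks. Proposition~\ref{prop:drift} gives $\mu-\nu\in\{7,8,9\}$, and Proposition~\ref{prop:vote} gives $E_r=\mu+4+\varepsilon$ with $\varepsilon\in\{0,1\}$. Put $d=\mu-\nu-7+\varepsilon$. Then $0\le d\le3$ and $\mu-\nu\in\{6+d,7+d\}$.

By Lemma~\ref{lem:strobe}, the cycles $S_{r+1},\dots,S_{r+8}$ are consecutive strobes, and they read $m[i][0],\dots,m[i][7]$. The last one occurs in state $\sigma_{r+8}=b[7]$ at cycle
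\[
S_{r+8}=E_r+67=\nu+78+d .
\]
The counter equals $2$ at this cycle, as at every strobe, and $\BYTE$ holds the eight bits one cycle later.
\end{proof}

\subsection{Other strobe values}

\begin{statement}
\label{st:kappa}
Assume (H1)--(H4), and replace the constant $2$ in~\eqref{eq:strobe} by $\kappa\in\{1,2,3,4\}$. Then Theorem~\ref{thm:main} holds with counter value $\kappa$, and with $76+\kappa$ and $77+\kappa$ in place of $78$ and $79$.
\end{statement}
\begin{proof}
Take $S_k=E_r+1+\kappa+8(k-r)$. Now $E_k$ is within two cycles of $S_k-1-\kappa$, and $E_{k+1}$ is within two cycles of $S_k+7-\kappa$. For $1\le\kappa\le4$ this still gives~\eqref{eq:alternate}. The rest of the proof is the same, with $E_r+1+\kappa$ in place of $E_r+3$.
\end{proof}

This recovers the values $1$, $2$ and $3$ accepted in~\cite[Statements~1 and~2]{Sch11}, where $3$ corresponds to the FlexRay standard. The value $4$ is rejected there, because the strobe may fall outside the seven cycles for which that proof guarantees the voted bit. This does not exhibit a failing run, and Statement~\ref{st:kappa} shows that none exists for the receiver of Section~\ref{sec:hardware} under (H1)--(H4). We make no claim about other values of $\kappa$ or about other circuits.

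\section{Related work}
\label{sec:related}

Mechanical verification of asynchronous bit transmission goes back to Moore's study of a biphase mark protocol~\cite{Moore}. Vaandrager and de Groot~\cite{VdG} analyzed that protocol with timed automata. Brown and Pike~\cite{BP} verified it, together with the 8N1 protocol, by $k$-induction.

The closest work comes from the Verisoft project. Beyer et al.~\cite{Beyer} introduced the interface and outlined its correctness proof, and Knapp and Paul~\cite{KP} treated it on paper within a proof for a complete distributed system. As we recall it, the argument in this line of work is an induction over the intervals between synchronizations. It carries three claims together: the automaton tracks the frame, the counter is reset at the intended edges, and the strobes fall near the middle of the bits. Schmaltz~\cite{Sch07,Sch11} gave the machine-checked proof with exact cycle counts, and M\"uller~\cite{Mueller} verified the complete bus interface at the hardware level.

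We owe to these works the register model, the marks, the drift bound of one cycle and the loss of at most one sample per bit. Propositions~\ref{prop:drift} and~\ref{prop:samples} are direct proofs of known facts. The chain of reasoning from state to reset, from reset to strobe and back to state is also theirs. Our simplification is to replace windows of guaranteed voted values by the gapless description of Proposition~\ref{prop:vote}. The invariant then mentions only the state, at one cycle per bit, and all timing questions reduce to~\eqref{eq:alternate}.

Gerke, Ehlers, Finkbeiner and Peter~\cite{GEFP} verified a timed-automata model of the FlexRay physical layer with the model checker Uppaal. Their analysis includes glitches on the bus, which are outside the model of~\cite{Sch11} and of this paper.

\section{Conclusion and future work}
\label{sec:conclusion}

Under (H1)--(H4), drift and metastability have a single effect on the voted signal: they displace its bit boundaries, by at most two cycles over ten bits. The transmission theorem and its four completion times follow because the strobes keep clear of the displaced boundaries. A natural next step is to mechanize this argument against the original Isabelle/HOL design, where it should remove the need for model checking in the treatment of synchronization. Another is to look for a version of Proposition~\ref{prop:vote} that tolerates glitches.

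\begin{thebibliography}{10}

\bibitem{Beyer}
S.~Beyer, P.~B\"ohm, M.~Gerke, M.~Hillebrand, T.~In der Rieden, S.~Knapp, D.~Leinenbach, and W.~J. Paul.
Towards the formal verification of lower system layers in automotive systems.
In \emph{ICCD 2005}. IEEE, 2005.

\bibitem{BP}
G.~M. Brown and L.~Pike.
Easy parameterized verification of biphase mark and 8N1 protocols.
In \emph{TACAS 2006}, LNCS 3920, pages 58--72. Springer, 2006.

\bibitem{FlexRay}
FlexRay Consortium.
\emph{FlexRay Communications System, Protocol Specification}, version 2.1, revision A, 2005.

\bibitem{GEFP}
M.~Gerke, R.~Ehlers, B.~Finkbeiner, and H.-J. Peter.
Model checking the FlexRay physical layer protocol.
In \emph{FMICS 2010}. Springer, 2010.

\bibitem{KP}
S.~Knapp and W.~Paul.
Realistic worst-case execution time analysis in the context of pervasive system verification.
In \emph{Program Analysis and Compilation, Theory and Practice}, LNCS 4444. Springer, 2007.

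\bibitem{Moore}
J~S. Moore.
A formal model of asynchronous communication and its use in mechanically verifying a biphase mark protocol.
\emph{Formal Aspects of Computing}, 6(1):60--91, 1994.

\bibitem{Mueller}
C.~M\"uller.
\emph{Complete Formal Hardware Verification of Interfaces for a FlexRay-like Bus}.
PhD thesis, Saarland University, 2011.

\bibitem{Sch07}
J.~Schmaltz.
A formal model of clock domain crossing and automated verification of time-triggered hardware.
In \emph{FMCAD 2007}. IEEE, 2007.

\bibitem{Sch11}
J.~Schmaltz.
Formal verification of a time-triggered hardware interface.
arXiv:1103.2246, 2011.

\bibitem{VdG}
F.~W. Vaandrager and A.~de Groot.
Analysis of a biphase mark protocol with Uppaal and PVS.
\emph{Formal Aspects of Computing}, 18(4):433--458, 2006.

\end{thebibliography}

\end{document}
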